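# Optimal Approximation Ratios for Online Submodular Maximization with Strongly Convex Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study online maximization of DR-submodular rewards when a convex cost, revealed after each decision, has to stay within a budget on average. Existing guarantees for this problem use the same approximation ratio for convex costs as for linear ones. We show that the best possible ratio depends on the condition number $\kappa$ of the cost, and we determine it exactly in two regimes.

For non-negative rewards that need not be monotone and $\kappa\le15/4$, the optimal ratio is $1/2$, the same as with no budget at all. For separable quadratic costs, half of the benchmark's budget is necessary and sufficient to reach this ratio. For $\kappa\ge8.06$, it cannot be reached. For monotone rewards and every $\kappa\ge9/8$, the optimal ratio is
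$$\alpha_\kappa=1-\max_{0<\theta<1}\Big(1-\sqrt{\theta^2+\theta(1-\theta)/\kappa}\Big)^{1/\theta}>1-\frac1e .$$
One efficient primal-dual scheme attains these ratios with sub-linear regret and no budget violation, under adversarial or stochastic costs. Improving them requires exponentially many queries, even when the reward is fixed and the cost is known.

## 1 Introduction

In online optimization with long-term constraints, a learner repeatedly commits to an action and only then finds out its reward and its cost. She wants to earn nearly as much as the best fixed action while her total cost stays below a budget. When the rewards are DR-submodular, even the offline problem can only be solved approximately, so she is compared with a fraction $\alpha$ of the benchmark. Over $T$ rounds, an improvement in $\alpha$ is worth an amount linear in $T$, which outweighs any improvement in a sub-linear regret term.

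Sadeghi, Raut and Fazel [1] extended this problem from linear to convex costs, with quadratic production costs as their nonlinear example. They treat monotone rewards and keep the ratio $1-1/e$ of the linear case. However, the standard hard instances hide a good set of coordinates and force the learner to spread her action evenly. Under a strictly convex cost, spreading is cheaper than concentrating, so she can afford to buy more than the benchmark does. We ask what the right ratio is once this is taken into account.

### 1.1 Related work

**Long-term constraints.** With adversarial costs, the best action that is feasible over the whole horizon cannot be matched [2]. This led to benchmarks that are feasible on every window of length $W$ [3, 4]. For monotone DR-submodular rewards and convex costs, [1] obtains $(1-1/e)$-regret and violation of order $\sqrt{WT}$, and of order $\sqrt T$ for i.i.d. costs. Bounded multipliers and stopping when the budget runs out are standard tools in learning with knapsacks [5, 6], and we use them as well.

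**Monotone rewards.** The ratio $1-1/e$ is attainable online [7], even with one gradient per round [8]. It is optimal in the worst case over convex sets containing the origin [9]. Better ratios are known when the reward has bounded curvature [10]. They are also known for dense packing polytopes, where measured continuous greedy can be run for longer [11]. Our rule for monotone rewards builds on the latter idea.

**Non-monotone rewards.** Without constraints, the optimal ratio is $1/2$ [12, 13, 14]. Over down-closed convex sets, the ratio $0.401$ of [15] was raised to $4/9$ by Aggarwal and Lu [16] and to $2\sqrt3-3$ by Aggarwal and Du [17]. No efficient algorithm exceeds approximately $0.4704$ on that class [16], and its threshold is characterized through linear programs in [18]. The ratio $1/2$ is obtained in [16] when the feasible set contains $\frac12\mathbf 1$, which requires a very large budget. Our Lemma 1 adapts the sorted double-greedy argument of that paper.

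| Paper | Reward | Constraint | Ratio attained | Upper bound |
|---|---|---|---|---|
| [16, 17] | non-monotone | known, down-closed | $0.4641$ | $\approx0.4704$ |
| [16] | non-monotone | known, down-closed, contains $\frac12\mathbf 1$ | $1/2$ | $1/2$ |
| This paper | non-monotone | long-term, $\kappa\le15/4$, any budget | $1/2$ | $1/2$ |
| [1] | monotone | long-term, convex | $1-1/e$ | $1-1/e$ for linear costs |
| This paper | monotone | long-term, $\kappa\ge9/8$ | $\alpha_\kappa$ | $\alpha_\kappa$ |

Table 1: Approximation ratios in various settings.

**Techniques.** The reduction to online linear optimization follows [19], and representing each coordinate by a distribution is due to Bach [20]. Our hardness proofs use the symmetry-gap method [12, 21, 22].

### 1.2 Contributions

We consider costs with condition number $\kappa$, which may be non-separable and may change in every round. We make the following contributions:

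- In Section 4, we propose Algorithm 1. It never exceeds the budget, and its regret is $\mathcal O(\sqrt{WT})$ for adversarial costs and $\mathcal O(\sqrt T)$ for i.i.d. costs. In the latter case, only the mean cost has to be well conditioned.
- For non-monotone rewards, we obtain the ratio $1/2$ for $\kappa\le15/4$, and with half of the budget for $\kappa=1$. For monotone rewards, we obtain $\alpha_\kappa$. The same ratios hold offline under a hard constraint.
- In Section 5, we show that the ratio $1/2$, the budget fraction $1/2$, and the ratio $\alpha_\kappa$ for $\kappa\ge9/8$ are all optimal. We also show that $1/2$ is unattainable for $\kappa\ge8.06$.

All proofs are in the appendix.

### 1.3 Notations

We write $[u]_+=\max\{u,0\}$, $x\preceq y$ for the entry-wise order, and $x\vee y$ for the entry-wise maximum. A function is monotone if it is non-decreasing in this order. For positive weights $w$, we let $\|x\|_w^2=\sum_iw_ix_i^2$. Projection onto a convex set $\mathcal S$ is denoted by $\mathcal P_{\mathcal S}$.

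## 2 DR-submodular functions

Let $\mathcal X=[0,1]^n$. A continuously differentiable $f:\mathcal X\to\mathbb R$ is DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$. For a $C^2$ function, this means that no entry of the Hessian is positive. Integrating along a segment gives
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle\qquad\text{if }x\preceq y\text{ or }y\preceq x. \tag{1}$$

## 3 Problem formulation

In round $t\le T$, the learner plays $x_t\in\mathcal X$. She then observes a reward function $f_t$ and a cost function $h_t$, earns $f_t(x_t)$ and pays $h_t(x_t)$. The budget is $B_T=bT$ with $b>0$.

We call a differentiable $h:\mathbb R^n\to\mathbb R$ **$\kappa$-conditioned** with positive weights $w$ if it is monotone on $\mathcal X$, $h(0)=0$, $\nabla h(0)=0$, and both
$$h-\|\cdot\|_w^2\qquad\text{and}\qquad\kappa\|\cdot\|_w^2-h$$
are convex. For a $\mu$-strongly convex and $L$-smooth cost, the last condition holds with $w_i=\mu/2$ and $\kappa=L/\mu$. The costs with $\kappa=1$ are the separable quadratics. We let a weight vector $w_t$ be revealed along with $h_t$. It may simply be a known constant.

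**Assumption 1.** The rewards $f_t:\mathcal X\to[0,F]$ are DR-submodular, are fixed before the game, and satisfy $\|\nabla f_t\|\le\beta_f$.

**Assumption 2.** The pairs $(h_t,w_t)$ are independent across rounds and of the learner's randomness. Each $h_t$ is continuously differentiable with $h_t(0)=0$. On $\mathcal X$ we have $0\le h_t\le G$ and $\|\nabla h_t\|+2\|w_t\|\le\beta_h$, where $G\ge b$.

**Assumption 3.** The mean $\bar h_t=\mathbb Eh_t$ is $\kappa$-conditioned with weights $\mathbb Ew_t$, for a known $\kappa$.

Assumption 2 covers the adversarial model, where the sequence is arbitrary but fixed and $\bar h_t=h_t$. It also covers the stochastic model, where the sequence is i.i.d.

### 3.1 Motivating applications

**Welfare maximization with production cost.** In [1], a seller pays $x^TP_tx$ to produce a bundle $x\in[0,1]^n$, where $P_t$ is positive definite and entry-wise non-negative. Valuations are monotone. For the eigenvalue range $[0.3,6]$ used there, $\kappa=20$, and our results raise the guarantee from $0.632$ to $0.709$.

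**Promotion with convex effort.** Giving a product to some users influences their neighbors but loses those users as buyers. A standard model is the non-monotone reward $\sum_{i,j}a_{t,ij}x_i(1-x_j)$ with $a_{t,ij}\ge0$. An effort cost $\sum_iw_{t,i}x_i^2$ has $\kappa=1$, however uneven its weights are.

**Random congestion.** Let $h_t(x)=\langle p_t,x\rangle^2$, where $p_t$ has $n\ge2$ independent Bernoulli$(1/n)$ entries. Every realized cost has rank at most one, yet the mean cost has $\kappa\le3$ with $w_i=(n-1)/n^2$.

### 3.2 Benchmarks

Let $\bar g_t=\bar h_t-b$. For a window length $1\le W\le T$, define
$$\mathcal X_W=\Big\{x\in\mathcal X:\sum_{s=t}^{t+W-1}\bar g_s(x)\le0\ \text{ for all }t\le T-W+1\Big\},$$
$$R^\alpha_{W,T}=\alpha\max_{x\in\mathcal X_W}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t).$$
For a fixed sequence of costs, this is the adversarial benchmark of [1]. For i.i.d. costs and $W=1$, it is their stochastic benchmark.

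## 4 One algorithm for monotone or non-monotone rewards

The algorithm keeps, for each coordinate $i$, the law of a random variable $v_i$ on the grid $\{0,\frac1d,\dots,1\}$. We store it as the tail function $S_i(z)=\Pr[v_i>z]$ for $z\in[0,1)$. The states $S=(S_1,\dots,S_n)$ form a compact convex set $\mathcal S$ of diameter $\sqrt n$ under the inner product $\langle r,S\rangle=\sum_i\int_0^1r_iS_i$. We write
$$m_i=\mathbb Ev_i,\qquad\pi_i(x)=\mathbb E[v_i-x]_+=\int_x^1S_i,\qquad S^y_i(z)=\mathbb 1\{z<y_i\}.$$

Given $(h,w)$, put $q=h-\|\cdot\|_w^2$. We define the cost of a state by
$$H(S)=q(m)+\sum_iw_i\,\mathbb Ev_i^2,\qquad[\nabla H(S)]_i(z)=\partial_ih(m)+2w_i(z-m_i).$$
Then $H(S^y)=h(y)$, and $H$ is convex when $h$ is $\kappa$-conditioned. Note that $H(S)=h(m)+\sum_iw_i\operatorname{Var}(v_i)$. A state is therefore charged for its uncertainty, and the learner can spend this charge by playing above the mean in uncertain coordinates.

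A *rule* maps a state to an action $x=x(S)$. After $f$ is revealed, it also produces a feedback vector $r$, which may be random. We use two rules.

**Balance rule**, with parameter $c\in[\frac12,1)$ and ratio $\alpha=4c/(2c+1)^2$. Let $x_i\in[0,1)$ be the unique solution of
$$\pi_i(x_i)=c\,x_i .$$
Relabel the coordinates so that $\mu_i=\mathbb E[x_i-v_i]_+/(1-x_i)$ is non-decreasing in $i$. Let $l^{(i)}=(x_1,\dots,x_i,0,\dots,0)$ and $u^{(i)}=(x_1,\dots,x_i,1,\dots,1)$. Set
$$r_i(z)=\alpha\,\partial_if(l^{(i)})\ \text{ for }z>x_i,\qquad r_i(z)=\alpha\,\partial_if(u^{(i)})\ \text{ for }z\le x_i .$$

**Flow rule**, with parameter $\tau>0$ and ratio $\alpha=1-e^{-\tau}$. Solve $\xi_i'(s)=\pi_i(\xi_i(s))$ with $\xi_i(0)=0$, and let $x=\xi(\tau)$. Since $\pi_i$ is Lipschitz and $\pi_i(1)=0$, the solution is unique and stays in $\mathcal X$. Draw $s\in[0,\tau]$ with density $e^{s-\tau}/\alpha$ and set
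$$r_i(z)=\alpha\,\partial_if(\xi(s))\,\mathbb 1\{z>\xi_i(s)\}.$$

Every value of $\partial_if$ lies between $\partial_if(\mathbf 1)$ and $\partial_if(0)$. Hence $\|r\|\le\sqrt2\beta_f$ for both rules.

For $\{0,1\}$-valued $v_i$, the balance rule reduces to the map $m_i/(c+m_i)$ of [16]. At $c=\frac12$, that map almost doubles small coordinates and so almost quadruples their quadratic cost. Keeping the whole distribution allows us to expand only the coordinates whose variance pays for it.

---
**Algorithm 1**

**Input:** $T$, $B_T$, $W$, a rule, and a budget fraction $\rho\in[\frac12,1]$.

Set $d=\lceil\sqrt T\rceil$, $\Lambda=F/b$, $M=\sqrt2\beta_f+\Lambda\beta_h$, $\eta=\frac{\sqrt n}{M\sqrt T}$ and $\eta'=\frac{\Lambda}{2G\sqrt{WT}}$.

Initialize $S_1=0$ and $\lambda_1=0$.

**for** $t=1$ **to** $T$ **do**

1. If $\sum_{s<t}h_s(x_s)>\rho B_T-G$, play $0$ in all remaining rounds and stop.
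2. Play $x_t=x(S_t)$, observe $f_t$ and $(h_t,w_t)$, and form $r_t$ and $H_t$.
3. $S_{t+1}=\mathcal P_{\mathcal S}\big(S_t+\eta(r_t-\lambda_t\nabla H_t(S_t))\big)$.
4. $\lambda_{t+1}=\mathcal P_{[0,\Lambda]}\big(\lambda_t+\eta'(h_t(x_t)/\rho-b)\big)$.

**end for**

---

The projection in step 3 consists of $n$ isotonic regressions of size $d$. Each $\pi_i$ is piecewise linear, so both rules have closed forms on each grid cell. A round needs $2n$ partial derivatives of $f_t$ under the balance rule and one gradient under the flow rule.

The first two lemmas bound the loss in reward by a linear function of the state:
$$\alpha f(y)-f(x(S))\le\langle\mathbb Er,\,S^y-S\rangle\qquad\text{for all }y\in\mathcal X,\ S\in\mathcal S. \tag{2}$$

**Lemma 1.** *The balance rule satisfies (2) for every non-negative DR-submodular $f$.*

**Lemma 2.** *The flow rule satisfies (2) for every non-negative monotone DR-submodular $f$.*

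It remains to show that the action costs no more than the state. Although the cost is not separable, this reduces to an inequality for a single coordinate.

**Lemma 3.** *Let $h$ be $\kappa$-conditioned and let $\gamma\in[0,1)$. If $x\in\mathcal X$ satisfies*
$$x_i^2+\frac{\kappa-1}{1-\gamma^2}\,[x_i-\gamma m_i]_+^2\le\mathbb Ev_i^2\qquad\text{for all }i, \tag{3}$$
*then $h(x)\le H(S)$.*

**Lemma 4.** *The balance rule has the following properties at every state.*

*(a) $x_i^2\le\mathbb Ev_i^2/(4c)$.*

*(b) If $c=\frac12$ and $\kappa\le\frac{15}4$, then (3) holds with $\gamma=\frac23$.*

*(c) If $\kappa\le1+2c^2/(1-c)^2$, then (3) holds with $\gamma=\frac{1+c}2$.*

For the flow rule, define
$$\sigma(\theta)=\sqrt{\theta^2+\frac{\theta(1-\theta)}\kappa},\qquad\Theta(\theta)=\frac{-\ln(1-\sigma(\theta))}{\theta},\qquad\tau_\kappa=\min_{0<\theta<1}\Theta(\theta).$$
The minimum is attained because $\Theta\to\infty$ at both ends. We have $\alpha_\kappa=1-e^{-\tau_\kappa}$, and $\tau_\kappa>1$ because $\sigma(\theta)>\theta$.

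**Lemma 5.** *Let $\theta_0$ minimize $\Theta$. The flow rule with $\tau=\tau_\kappa$ satisfies (3) at every state, with $\gamma=\theta_0/\sigma(\theta_0)$.*

### 4.1 Performance guarantees

Let $\bar H_t=\mathbb EH_t$, which is the state cost associated with $(\bar h_t,\mathbb Ew_t)$.

**Theorem 1. (Regret and budget bound)** *Suppose that the rule satisfies (2) for every $f_t$, and that $\bar h_t(x(S))\le\rho\bar H_t(S)$ for all $t$ and $S$. Then Algorithm 1 always satisfies $\sum_th_t(x_t)\le\rho B_T$, and*
$$\mathbb ER^\alpha_{W,T}\le2M\sqrt{nT}+6\Lambda G\sqrt{WT}.$$
*With probability at least $1-\delta$, the regret exceeds this bound by at most $(4\Lambda G+M\sqrt n)\sqrt{2T\ln(1/\delta)}$.*

**Theorem 2. (Non-monotone rewards)** *Under Assumptions 1–3, the conclusions of Theorem 1 hold for the balance rule in each of the following cases:*

*(a) $\kappa=1$, with $\alpha=\frac12$ and $\rho=\frac12$;*

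*(b) $\kappa\le\frac{15}4$, with $\alpha=\frac12$ and $\rho=1$;*

*(c) $\kappa>\frac{15}4$, with $\alpha=\frac{4c}{(2c+1)^2}$ and $\rho=1$, where $c=\frac{\sqrt{\kappa-1}}{\sqrt2+\sqrt{\kappa-1}}$.*

*They also hold with $\alpha=\frac12$ and $\rho=1$ if Assumption 3 is replaced by $h_t(x)=\sum_iw_{t,i}x_i^p$ with $w_t\succeq0$ and $p\ge1.3$, and the algorithm uses $H_t(S)=\sum_iw_{t,i}\mathbb Ev_i^p$.*

For $\kappa\le33$, the ratio in (c) is at least $80/169>0.473$. This is still above the upper bound of [16] for general down-closed sets.

**Theorem 3. (Monotone rewards)** *Under Assumptions 1–3, if the rewards are monotone, then the conclusions of Theorem 1 hold for the flow rule with $\alpha=\alpha_\kappa$ and $\rho=1$, for every $\kappa\ge1$.*

For example, $\alpha_2\approx0.847$, $\alpha_5\approx0.778$ and $\alpha_{20}\approx0.709$. In comparison, [1] obtains the ratio $1-1/e$ for these costs, with the same dependence on $W$ and $T$ and with a violation of order $\sqrt{WT}$.

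**Corollary 1. (Hard constraint)** *Suppose that $h_t=h$ is known in advance. Then each ratio in Theorems 2 and 3 can be attained with $h(x_t)\le\rho b$ in every round and expected regret at most $3\beta_f\sqrt{nT}$. Offline, $\mathcal O(n\beta_f^2/\varepsilon^2)$ iterations give a feasible point of expected value at least $\alpha\max\{f(x):x\in\mathcal X,\ h(x)\le b\}-\varepsilon$.*

## 5 Limits of efficient algorithms: Matching hardness results

In this section, we show that the constants above cannot be improved. We call a pair $(\alpha,\rho)$ **unattainable** for a class of rewards and a value of $\kappa$ if there is a $\delta>0$ such that the following holds for infinitely many $n$.

Take any horizon $T$ and any randomized algorithm whose plays, value queries and gradient queries number at most $e^{\delta n}$ in total. Then there is an instance, with a fixed reward from the class and a fixed, known, $\kappa$-conditioned cost $h$, on which
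$$\mathbb ER^\alpha_{1,T}\ge\delta T\qquad\text{or}\qquad\mathbb E\sum_th(x_t)>\rho B_T+\delta T .$$
Queries may be made anywhere in $\mathcal X$, and computation is unrestricted. In all our instances, $F$, $G$, $1/b$, $\beta_f\sqrt n$ and $\beta_h\sqrt n$ are bounded independently of $n$, and hence so are the constants in Theorem 1.

**Theorem 4. (Hardness for non-monotone rewards)** *For non-negative DR-submodular rewards:*

*(a) for every $\kappa\ge1$, the pair $(\alpha,\rho)$ is unattainable if $\alpha>\frac12$, and also if $\alpha=\frac12$ and $\rho<\frac12$;*

*(b) for $\kappa\ge8.06$, the pair $(\frac12,1)$ is unattainable.*

The first claim in (a) is the barrier of [12], which we include for completeness. Part (a) shows that both constants in Theorem 2(a) are exact. Part (b) shows that a bound on $\kappa$ is necessary in Theorem 2(b).

**Theorem 5. (Hardness for monotone rewards)** *For monotone DR-submodular rewards and $\kappa\ge\frac98$, the pair $(\alpha,1)$ is unattainable for every $\alpha>\alpha_\kappa$.*

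## 6 Conclusion

We showed that the approximability of DR-submodular maximization under a budget depends on the curvature of the cost. For non-monotone rewards, a well-conditioned budget causes no loss in the ratio. For monotone rewards, the optimal ratio is an explicit function of the condition number. Both ratios are attained online, with adversarial or stochastic costs and no violation.

Our bounds do not match everywhere. The largest $\kappa$ that permits the non-monotone ratio $1/2$ is located only within $[3.75,8.06]$. We make no optimality claim for Theorem 2(c), for Theorem 3 when $\kappa<9/8$, or for the dependence on $W$.

# Appendix

## A Proof of Lemma 1

Let $o^{(i)}=(x_1,\dots,x_i,y_{i+1},\dots,y_n)$, so that $l^{(i)}\preceq o^{(i)}\preceq u^{(i)}$. Put $A_i=\partial_if(l^{(i)})$ and $B_i=\partial_if(u^{(i)})$, and define
$$\ell_i(z)=A_i[z-x_i]_+-B_i[x_i-z]_+ .$$
By (1) and DR-submodularity,
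$$f(o^{(i-1)})-f(o^{(i)})\le(y_i-x_i)\,\partial_if(o^{(i)})\le\ell_i(y_i).$$
We have $\ell_i'=r_i/\alpha$ almost everywhere and $\mathbb E\ell_i(v_i)=\ell_i(0)+\int_0^1\ell_i'S_i$. Summing over $i$ therefore gives
$$f(y)-f(x)\le\frac1\alpha\langle r,S^y-S\rangle+\sum_i\mathbb E\ell_i(v_i). \tag{4}$$

By the definitions of $x_i$ and $\mu_i$, and by (1),
$$\mathbb E\ell_i(v_i)=cx_iA_i-\mu_i(1-x_i)B_i\le c\big(f(l^{(i)})-f(l^{(i-1)})\big)+\mu_i\big(f(u^{(i)})-f(u^{(i-1)})\big).$$
The first terms sum to at most $cf(x)$. With $\mu_0=0$, the second terms sum to
$$\mu_nf(x)-\sum_{i=1}^n(\mu_i-\mu_{i-1})f(u^{(i-1)})\le\mu_nf(x),$$
because the $\mu_i$ are sorted and $f\ge0$.

To bound $\mu_i$, let $\theta=\Pr[v_i>x_i]$. Then $cx_i=\pi_i(x_i)\le\theta(1-x_i)$ and $\mathbb E[x_i-v_i]_+\le(1-\theta)x_i$. Hence $\mu_i\le\theta(1-\theta)/c\le1/(4c)$. Substituting into (4) and using $1+c+\frac1{4c}=\frac1\alpha$ proves (2). $\square$

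## B Proof of Lemma 2

Let $\varphi(s)=f(\xi(s))$. Monotonicity and (1) give
$$\langle\nabla f(\xi(s)),[y-\xi(s)]_+\rangle\ge f(y\vee\xi(s))-\varphi(s)\ge f(y)-\varphi(s).$$
Therefore $\langle\mathbb Er,S^y\rangle\ge\int_0^\tau e^{s-\tau}(f(y)-\varphi(s))\,ds$. By the flow equation,
$$\langle\mathbb Er,S\rangle=\int_0^\tau e^{s-\tau}\sum_i\partial_if(\xi(s))\,\pi_i(\xi_i(s))\,ds=\int_0^\tau e^{s-\tau}\varphi'(s)\,ds.$$
Subtracting, we obtain $\langle\mathbb Er,S^y-S\rangle\ge\alpha f(y)-\varphi(\tau)+e^{-\tau}\varphi(0)$. Since $\varphi(0)\ge0$, this proves (2). $\square$

## C Proof of Lemma 3

Condition (3) is homogeneous in each coordinate, so we may rescale the coordinates and assume $w=\mathbf 1$. Let $k=\kappa-1$. The convex functions $q$ and $k\|\cdot\|^2-q$ vanish at $0$ together with their gradients. Hence $0\le q\le k\|\cdot\|^2$. If $k=0$, then $q=0$ and the claim is immediate.

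Let $k>0$, and let $q^*$ be the convex conjugate of $q$. Since $q$ is $2k$-smooth, the function $\psi=q^*-\|\cdot\|^2/(4k)$ is convex. The bounds on $q$ give $\psi\ge0$ and $\psi(0)=0$. Thus $\psi(\gamma a)\le\psi(a)$ for every $a$.

Take $a=\nabla q(x)$. Then $q(x)=\langle a,x\rangle-q^*(a)$ and $q(m)\ge\gamma\langle a,m\rangle-q^*(\gamma a)$, so
$$q(x)-q(m)\le\langle a,x-\gamma m\rangle-\frac{1-\gamma^2}{4k}\|a\|^2 .$$
Let $x'$ be $x$ with its $i$-th entry replaced by zero. Convexity of $q$ and monotonicity of $h$ give $a_i\ge\partial_iq(x')=\partial_ih(x')\ge0$. Maximizing the right-hand side above over $a\succeq0$, we get
$$q(x)-q(m)\le\frac{k}{1-\gamma^2}\big\|[x-\gamma m]_+\big\|^2 .$$
Adding $\|x\|^2$ and applying (3) gives $h(x)\le q(m)+\sum_i\mathbb Ev_i^2=H(S)$. $\square$

## D Proof of Lemma 4

We drop the index $i$. The claims are trivial if $x=0$. Otherwise, rescale $v$ so that $x=1$, and let $\theta=\Pr[v>1]\in(0,1]$. The balance equation reads $\mathbb E[v\,\mathbb 1\{v>1\}]=c+\theta$. Together with the Cauchy–Schwarz inequality, this gives
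$$m\ge c+\theta,\qquad\mathbb Ev^2\ge\frac{(c+\theta)^2}\theta=\frac{c^2}\theta+2c+\theta .$$

**(a)** The last expression is at least $4c$.

**(b)** Here $[1-\gamma m]_+\le\frac23(1-\theta)$ and $\frac{\kappa-1}{1-\gamma^2}\le\frac{99}{20}$. It suffices to show that $\frac{11}5(1-\theta)^2\le\theta+\frac1{4\theta}$. Let $\zeta=\theta-\frac14\le\frac34$. Multiplied by $20\theta$, the difference of the two sides equals
$$5-44\theta+108\theta^2-44\theta^3=\tfrac1{16}+\tfrac74\zeta+(75-44\zeta)\zeta^2\ge\tfrac1{16}+\tfrac74\zeta+42\zeta^2 .$$
The last quadratic has a negative discriminant, so it is positive.

**(c)** Since $c\ge\frac12$, we have $\mathbb Ev^2-1\ge c^2/\theta$. Maximizing over $\theta$ gives
$$\theta\,[1-\gamma c-\gamma\theta]_+^2\le\frac{4(1-\gamma c)^3}{27\gamma}=\frac{(1-c)^3(2+c)^3}{27(1+c)}.$$
Also, $\frac{\kappa-1}{1-\gamma^2}\le\frac{8c^2}{(1-c)^3(3+c)}$. With $t=2+c$, the product of these two bounds is $\frac{8c^2}{27}\cdot\frac{t^3}{t^2-1}$. The function $t^3/(t^2-1)$ is increasing on $[2,3]$ and equals $27/8$ at $t=3$. The product is therefore at most $c^2$, which proves (3). $\square$

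## E Proof of Lemma 5

We drop the index $i$ and write $\tau=\tau_\kappa$ and $K=(\kappa-1)/(1-\gamma^2)$. Note that $0<\gamma<1$. The case $x=0$ is trivial. Scaling $v$ scales the flow, so we may assume $x=1$. The flow cannot reach a zero of $\pi$ in finite time. Hence $\pi>0$ on $[0,1]$ and $\int_0^1dz/\pi(z)=\tau$. Since $\pi(z)<m$ for $z>0$, it follows that $m>1/\tau$.

**Step 1: Reduction to one parameter.** We claim that there is a $\theta>0$ such that, with $s=1-e^{-\tau\theta}$,
$$m\ge\theta/s,\qquad\mathbb Ev^2\ge\theta/s^2. \tag{5}$$

For $u>0$, put $\theta=u/\tau$ and $R=1/s=1/(1-e^{-u})$. The product $\theta R$ increases continuously in $u$, starting from $1/\tau$. Let $u^*$ be the positive root of $e^u=1+2u$, and choose the largest $u\in(0,u^*]$ with $\theta R\le m$. Define
$$a_1=\frac{1+2u-e^u}{R}\ge0,\qquad a_2=\frac{e^u-1-u}{R^2}>0 .$$
Either $\theta R=m$ or $u=u^*$, so $a_1(m-\theta R)=0$.

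The function $\pi_0(z)=\theta(R-z)$ also satisfies $\int_0^1dz/\pi_0=\tau$. Integrating the tangent inequality $1/\pi\ge1/\pi_0-(\pi-\pi_0)/\pi_0^2$ gives $\int_0^1(\pi-\pi_0)/\pi_0^2\ge0$. Equivalently,
$$\mathbb E\psi(v)\ge\theta u,\qquad\text{where}\quad\psi(y)=\int_0^1\frac{[y-z]_+}{(R-z)^2}\,dz .$$

Next, we show that $D(y)=a_1y+a_2y^2-\psi(y)$ is non-negative for $y\ge0$.

- On $[1,\infty)$, $\psi$ is affine with $\psi(R)=u$ and slope $(e^u-1)/R$. Hence $D(y)=a_2(y-R)^2$ there.
- On $[0,1]$, $D''(y)=2a_2-(R-y)^{-2}$ is decreasing, so $D'$ is concave. Since $D'(0)=a_1\ge0$, the derivative can change sign only from positive to negative. Thus $D\ge\min\{D(0),D(1)\}=0$.

It follows that $a_1m+a_2\mathbb Ev^2\ge\theta u=a_1\theta R+a_2\theta R^2$. Since $a_1(m-\theta R)=0$, we get $\mathbb Ev^2\ge\theta R^2$. This proves (5).

**Step 2: The scalar inequality.** By (5), it suffices to prove
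$$s^2+K[s-\gamma\theta]_+^2\le\theta\qquad\text{for all }\theta>0,\text{ where }s=s(\theta)=1-e^{-\tau\theta}. \tag{6}$$
By the definition of $\tau$, we have $s\le\sigma$ on $(0,1)$, with equality at $\theta_0$. Also $\sigma^2\le\theta$ on $(0,1)$, and $s<1$ everywhere. Hence $s^2\le\theta$ for all $\theta>0$, with strict inequality if $\kappa>1$. This settles $\kappa=1$, so assume $\kappa>1$.

The concave function $s-\gamma\theta$ vanishes at $0$ and is positive at $\theta_0$. It is therefore positive exactly on an interval $(0,\theta_1)$ containing $\theta_0$. Outside this interval, (6) has already been shown. Inside it, consider
$$E(\theta)=\theta-s^2-K(s-\gamma\theta)^2=\kappa(\sigma^2-s^2)-K(\theta-\gamma s)^2 .$$
The second form follows from the identity $(s-\gamma\theta)^2=(1-\gamma^2)(s^2-\theta^2)+(\theta-\gamma s)^2$. Both of its terms vanish to second order at $\theta_0$, so $\theta_0$ is a multiple zero of $E$. The first form shows that $E(0)=0$, $E'(0)=1$, $E(\theta_1)>0$, and $E\to-\infty$ as $\theta\to\infty$.

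Suppose that $E(\theta_2)<0$ for some $\theta_2\in(0,\theta_1)$. Then each of $(0,\theta_2)$ and $(\theta_2,\theta_1)$ contains an odd number of zeros, counted with multiplicity. The one containing $\theta_0$ has at least three. With the zero at $0$ and a zero beyond $\theta_1$, this makes at least six.

However, $E=p_2(\theta)+p_1(\theta)e^{-\tau\theta}-(1+K)e^{-2\tau\theta}$ for polynomials $p_j$ of degree at most $j$. Thus $(e^{\tau\theta}E''')''$ is a nonzero multiple of $e^{-\tau\theta}$. By Rolle's theorem, $E$ has at most five zeros counted with multiplicity. This contradiction proves (6). $\square$

## F Proof of Theorem 1

The budget bound follows from step 1 of the algorithm, since $h_t\le G$ and $h_t(0)=0$.

Let $T_0$ be the number of rounds played before stopping, with $T_0=T$ if the algorithm never stops. Let $y$ be the benchmark action rounded down to the grid. Since each $\bar h_t$ is monotone, $y\in\mathcal X_W$. Rounding loses at most $\beta_f\sqrt{nT}$ in total reward, so
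$$R^\alpha_{W,T}\le M\sqrt{nT}+F(T-T_0)+\sum_{t\le T_0}\big(\alpha f_t(y)-f_t(x_t)\big). \tag{7}$$

Put $e_t=h_t(x_t)/\rho-b$, so that $|e_t|\le2G$. Define
$$Z_t=\mathbb 1\{t\le T_0\}\Big(\alpha f_t(y)-f_t(x_t)+\lambda_t\big(e_t-\bar g_t(y)\big)-\big\langle r_t-\lambda_t\nabla H_t(S_t),\,S^y-S_t\big\rangle\Big).$$
The event $\{t\le T_0\}$ and the pair $(S_t,\lambda_t)$ are determined before round $t$. By the hypothesis and the convexity of $\bar H_t$,
$$\bar h_t(x_t)/\rho+\langle\nabla\bar H_t(S_t),S^y-S_t\rangle\le\bar H_t(S^y)=\bar h_t(y).$$
Together with (2), this shows that $Z_t$ has non-positive mean given the past. Moreover, $|Z_t|\le4\Lambda G+M\sqrt n$, because $F=\Lambda b\le\Lambda G$.

We use the standard bound for projected gradient ascent [23]. With step $\eta$, diameter $D$ and gradient norms at most $M$, its regret over at most $T$ rounds is at most $D^2/(2\eta)+\eta M^2T/2$.

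**Primal term.** This bound gives
$$\sum_{t\le T_0}\langle r_t-\lambda_t\nabla H_t(S_t),S^y-S_t\rangle\le M\sqrt{nT}.$$

**Dual term.** The same bound gives $\sum_{t\le T_0}(\lambda-\lambda_t)e_t\le2\Lambda G\sqrt{WT}$ for all $\lambda\in[0,\Lambda]$. If $T_0=T$, take $\lambda=0$. Otherwise, the stopping condition gives $\sum_{t\le T_0}e_t>b(T-T_0)-2G$, and we take $\lambda=\Lambda$. In both cases,
$$\sum_{t\le T_0}\lambda_te_t\ge F(T-T_0)-4\Lambda G\sqrt{WT}.$$

**Benchmark term.** Split the first $T_0$ rounds into consecutive blocks of length $W$. On a complete block, $\sum_t\bar g_t(y)\le0$. Also, $|\bar g_t|\le G$ and $|\lambda_{t+1}-\lambda_t|\le\Lambda/\sqrt{WT}$. Comparing each multiplier with the first one in its block shows that a complete block contributes at most $\Lambda GW^2/(2\sqrt{WT})$. The incomplete block contributes at most $\Lambda GW$. Hence
$$\sum_{t\le T_0}\lambda_t\bar g_t(y)\le2\Lambda G\sqrt{WT}.$$

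Substituting these three bounds into (7), we obtain
$$R^\alpha_{W,T}\le2M\sqrt{nT}+6\Lambda G\sqrt{WT}+\sum_{t=1}^TZ_t .$$
Taking expectations gives the first regret bound. The Azuma–Hoeffding inequality gives the second. $\square$

## G Proofs of Theorems 2 and 3 and Corollary 1

For Theorem 2, Lemma 1 gives (2). In parts (a) and (b), take $c=\frac12$. In part (a), $q=0$, and Lemma 4(a) gives $\bar h_t(x(S))\le\frac12\bar H_t(S)$. In parts (b) and (c), Lemmas 3 and 4 give $\bar h_t(x(S))\le\bar H_t(S)$. Theorem 1 then applies.

For power costs, take $c=\frac12$ again. Maximizing $(v-x)/v^p$ over $v$ gives $[v-x]_+\le\frac{(p-1)^{p-1}}{p^p}v^px^{1-p}$ for $x>0$. The balance equation then yields
$$x_i^p\le\frac{2(p-1)^{p-1}}{p^p}\,\mathbb Ev_i^p .$$
The coefficient decreases in $p$ and is below $0.991$ at $p=1.3$. Here $H_t$ is linear, $H_t(S^y)=h_t(y)$, and $\|\nabla H_t\|\le\|\nabla h_t(\mathbf 1)\|\le\beta_h$. The proof of Theorem 1 therefore applies unchanged.

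Theorem 3 follows from Lemmas 2, 3 and 5 and Theorem 1.

For Corollary 1, run projected gradient ascent with feedback $r_t$ and step $\sqrt n/(\beta_f\sqrt{2T})$ on the convex set $\{S\in\mathcal S:H(S)\le b\}$. Every action satisfies $h(x_t)\le\rho H(S_t)\le\rho b$. The set contains $S^y$ for the rounded benchmark $y$. By (2), the expected regret, including the rounding loss, is at most $(\sqrt2+1)\beta_f\sqrt{nT}$. Offline, take $f_t=f$ and output a uniformly random iterate. $\square$

## H Lemma 6

A *template* consists of rational numbers $\theta_1,\dots,\theta_J\in(0,1)$ and a non-negative $C^2$ DR-submodular function $\Phi(a,a')$ on $[0,1]^J\times[0,1]^J$ such that
$$(1-\theta_j)\,\partial_{a_j}\Phi=\theta_j\,\partial_{a'_j}\Phi\qquad\text{for all }j,\text{ whenever }a=a'. \tag{8}$$
Write $\phi(z)=\Phi(z,z)$ and $\Phi^*=\Phi(\mathbf 1,0)$. Split $n=JN$ coordinates into $J$ groups of size $N$, and let $z_j(x)$ be the average of $x$ over group $j$. Let $A$ consist of $\theta_jN$ uniformly random coordinates from each group $j$. The next lemma is a version of the smoothing argument of [21] that also covers gradient queries.

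**Lemma 6.** *For every template and every $\varepsilon>0$, there is a $\delta>0$ such that the following holds for all large $N$ with every $\theta_jN$ an integer. There are non-negative $C^2$ DR-submodular functions $f_A$, monotone if $\Phi$ is, with $f_A(\mathbf 1_A)\ge\Phi^*$. Every algorithm that makes at most $e^{\delta n}$ plays and queries on $f_A$ satisfies*
$$\mathbb E\,\frac1T\sum_tf_A(x_t)\le\mathbb E\,\frac1T\sum_t\phi(z(x_t))+\varepsilon,$$
*where the expectation includes the choice of $A$.*

*Proof.* For $u=(a,a')$, put $z_j=\theta_ja_j+(1-\theta_j)a_j'$, $\bar u=(z,z)$ and $\varrho=\|u-\bar u\|$. By (8), the function $\Delta(u)=\Phi(u)-\Phi(\bar u)$ vanishes together with its gradient where $\varrho=0$. Thus $\Delta=\mathcal O(\varrho^2)$ and $\nabla\Delta=\mathcal O(\varrho)$, with constants depending only on the template.

Fix a smooth $\omega_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For small $\eta>0$, let $\omega(u)=\omega_0(\eta\ln2\varrho)$, with $\omega=0$ at $\varrho=0$. Then $\omega=0$ for $\varrho\le\varrho_0=\frac12e^{-1/\eta}$, and $\omega=1$ for $\varrho\ge\frac12$. Also, $\nabla\omega=\mathcal O(\eta/\varrho)$ and $\nabla^2\omega=\mathcal O(\eta/\varrho^2)$. Define
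$$\tilde\Phi(u)=(1-\omega)\Phi(\bar u)+\omega\Phi(u)+C\eta\,Q\Big(\sum_jz_j\Big),\qquad Q(s)=s(2J+1-s).$$

The function $u\mapsto\Phi(\bar u)$ is DR-submodular, and it is monotone if $\Phi$ is. In the gradient and Hessian of $\tilde\Phi$, the terms involving derivatives of $\omega$ have the forms $\Delta\nabla\omega$, $\nabla\omega\nabla\Delta^T$ and its transpose, and $\Delta\nabla^2\omega$. All of them are $\mathcal O(\eta)$. On $[0,J]$ we have $Q\ge0$, $Q'\ge1$ and $Q''=-2$. So, for a large $C$ independent of $\eta$, the last term of $\tilde\Phi$ dominates these errors in every entry. Hence $\tilde\Phi$ is non-negative and DR-submodular, and it is monotone if $\Phi$ is.

Let $f_A(x)=\tilde\Phi(a,a')$, where $a_j$ and $a_j'$ are the averages of $x$ over the coordinates of group $j$ inside and outside $A$. These averages have non-negative coefficients, so $f_A$ inherits the properties of $\tilde\Phi$. At $x=\mathbf 1_A$ we have $\varrho\ge1/\sqrt2$, and so $f_A(\mathbf 1_A)\ge\Phi^*$.

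Near any point with $\varrho<\varrho_0$, the function $f_A$ agrees with
$$f_0(x)=\phi(z(x))+C\eta\,Q\Big(\sum_jz_j(x)\Big),$$
which does not depend on $A$. For fixed $x$, Hoeffding's inequality for sampling without replacement gives $\Pr[\varrho\ge\varrho_0]\le4Je^{-2\delta n}$, for some $\delta>0$ depending only on $\eta$ and the template.

Fix the algorithm's randomness and run it on $f_0$. By a union bound, with probability at least $1-4Je^{-\delta n}$, all of its points have $\varrho<\varrho_0$. In that event, its run on $f_A$ is identical, and $f_A(x_t)\le\phi(z(x_t))+\mathcal O(\eta)$ for all $t$. Since $f_A$ is uniformly bounded and $\phi\ge0$, taking $\eta$ small and then $N$ large completes the proof. $\square$

In the next two proofs, the cost does not depend on $A$ and satisfies $h(\mathbf 1_A)=b$. The benchmark thus earns at least $\Phi^*$ per round. We assume that the algorithm's expected average cost is at most $\rho b+\delta$ on every $f_A$, and we show that its regret is linear on average over $A$. It is then linear for some $A$, and decreasing $\delta$ gives unattainability. We write $\hat z_j=\mathbb E\frac1T\sum_tz_j(x_t)$.

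## I Proof of Theorem 4

**(a)** Take $J=1$, $\theta_1=\frac12$ and $\Phi=a+a'-2aa'$. Then (8) holds, $\Phi^*=1$, and $\phi(z)=2z(1-z)\le\frac12$. Let $h(x)=\|x\|^2/n$ and $b=\frac12$. This cost is $\kappa$-conditioned for every $\kappa\ge1$. Lemma 6 immediately rules out $\alpha>\frac12$.

Now let $\rho<\frac12$. Since $h(x)\ge z_1(x)^2$, Jensen's inequality gives $\hat z_1\le\sqrt{\rho/2+\delta}$, which is below $\frac12$ for small $\delta$. The function $\phi$ is concave, and it is increasing on $[0,\frac12]$. So the expected average reward is at most $\phi(\sqrt{\rho/2+\delta})+\varepsilon$. For small $\delta$ and $\varepsilon$, this is below $\frac12$ by a constant.

**(b)** We adapt the instance of [22]. Take $J=2$, $\theta_1=\frac12$ and $\theta_2=\frac14$. Write $x^{(j)}$ for the part of $x$ in group $j$, and let
$$h(x)=\frac{\varepsilon_1\|x^{(1)}\|^2}N+\frac{\|x^{(2)}\|^2}{\kappa N}+\Big(1-\frac1\kappa\Big)z_2(x)^2,\qquad b=\frac{\varepsilon_1}2+\frac1{16}+\frac3{16\kappa}.$$
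Since $z_2^2\le\|x^{(2)}\|^2/N$, this cost is $\kappa$-conditioned, with weights $\varepsilon_1/N$ and $1/(\kappa N)$ on the two groups. It also satisfies $h\ge z_2^2$.

We have $\kappa\ge8.06>3/(23-16\sqrt2)$, which gives $\frac1{16}+\frac3{16\kappa}<(1-1/\sqrt2)^2$. For small $\varepsilon_1$ and $\delta$, we therefore get $\hat z_2\le z^*$ for a constant $z^*<1-1/\sqrt2$. Let $\psi(z)=1-(1-z)^2$ and $\nu=\frac12-\psi(z^*)>0$. Consider
$$\Phi=a_1+a_1'-2a_1a_1'+\nu\Big[(1-a_1')\big(1-(1-a_2)(1-a_2')\big)+(1-a_1)\psi(a_2')\Big].$$
This function is non-negative and has no positive second derivative. At $a=a'$, we have $\partial_{a_1'}\Phi=\partial_{a_1}\Phi$ and $\partial_{a_2'}\Phi=3\,\partial_{a_2}\Phi$, which is (8). Moreover, $\Phi^*=1+\nu$ and
$$\phi(z)=2(1-z_1)\big(z_1+\nu\psi(z_2)\big)\le\tfrac12\big(1+\nu\psi(z_2)\big)^2\le\tfrac12+\nu\psi(z_2)+\tfrac12\nu^2 .$$
Since $\psi$ is concave and increasing, Lemma 6 bounds the expected average reward by
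$$\tfrac12+\nu\big(\tfrac12-\nu\big)+\tfrac12\nu^2+\varepsilon=\tfrac12\Phi^*-\tfrac12\nu^2+\varepsilon .$$
Taking $\varepsilon=\nu^2/4$ completes the proof. $\square$

## J Proof of Theorem 5

**Step 1: Every minimizer $\theta_0$ of $\Theta$ satisfies $\theta_0\le\frac12$.** Let $s=\sigma(\frac12)=\frac12\sqrt{1+1/\kappa}$. For $\kappa\ge\frac98$, we have $s\in(\frac12,\frac{11}{16})$. Since $\sigma'(\frac12)=\frac1{2s}$, the derivative $\Theta'(\frac12)$ has the sign of
$$V(s)=\frac1{4s(1-s)}+\ln(1-s).$$
On $[\frac12,\frac{11}{16}]$, we have $2s-1\le\frac38<\frac12\le4s^2(1-s)$, which shows that $V$ is decreasing. Furthermore, $V(\frac{11}{16})=\frac{64}{55}-\ln\frac{16}5>1.1636-1.1632>0$. Hence $\Theta'(\frac12)>0$.

Suppose that $\theta_0>\frac12$. Then $\Theta$ takes a value $t$ slightly above $\Theta(\frac12)$ at least four times: once before $\frac12$, twice between $\frac12$ and $\theta_0$, and once after $\theta_0$. Counting $\theta=0$, the function $\sigma(\theta)^2-(1-e^{-t\theta})^2$ then has five zeros. But its third derivative, $8t^3e^{-2t\theta}-2t^3e^{-t\theta}$, has only one zero. This contradicts Rolle's theorem.

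**Step 2: The instance.** Choose a rational $\theta\le\frac12$ close to $\theta_0$ and a number $\zeta<1$ close to $1$. Take $J=1$, $\theta_1=\theta$ and
$$\Phi=1-(1-\zeta a)(1-\zeta a')^{1/\theta-1}.$$
This function is smooth, non-negative and monotone, and it satisfies (8). It is DR-submodular because $1/\theta-1\ge1$. We have $\Phi^*=\zeta$ and $\phi(z)\le1-(1-z)^{1/\theta}$, where the right-hand side is concave and increasing. Let
$$h(x)=\frac{\|x\|^2}{\kappa n}+\Big(1-\frac1\kappa\Big)z_1(x)^2,\qquad b=h(\mathbf 1_A)=\sigma(\theta)^2 .$$
This is a $\kappa$-conditioned quadratic form with an entry-wise non-negative matrix, and $h\ge z_1^2$. Thus $\hat z_1\le\sqrt{b+\delta}$. By Lemma 6, the expected average reward is at most
$$1-\Big(1-\sqrt{\sigma(\theta)^2+\delta}\Big)^{1/\theta}+\varepsilon .$$
As $\theta\to\theta_0$ and $\delta,\varepsilon\to0$, this tends to $\alpha_\kappa$. The benchmark earns at least $\zeta$ per round. For any $\alpha>\alpha_\kappa$, we can therefore fix the parameters so that the $\alpha$-regret is at least a positive constant times $T$. $\square$
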